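# Averaging Bounced Messages: Size-Independent Convergence Of Generalized Inference On Trees With Bounded Degrees And Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized inference asks for the distribution closest to a graphical model among those with prescribed node marginals. On a tree it is solved by the IPF-BP algorithm of Teh and Welling. We study how many messages this takes when the potentials are strictly positive. If the scalings are averaged once after each depth-first sweep, the error contracts by a factor that depends only on the maximum degree and on the strength of a single edge. The factor does not depend on the size or depth of the tree, the number of states, or the evidence. Without averaging, such a bound holds below the Kesten–Stigum threshold. Above it, there are trees of bounded degree on which every fixed depth-first order can need polynomially many sweeps. We also give a randomized schedule for arbitrary degrees, at the price of logarithmic factors, and an extension to graphs of bounded degree and treewidth.

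## 1 Introduction

Belief propagation (BP) computes all the marginals of a tree-structured model with two messages per edge [Pearl, 1988]. This count is the same for weak and strong interactions, and for shallow and deep trees.

The situation changes when the evidence prescribes the distribution of a node. The natural posterior is then the distribution of minimum KL-divergence from the prior that has the prescribed marginals. Iterative proportional fitting (IPF) finds it by correcting one marginal at a time [Deming and Stephan, 1940], [Csiszár, 1975], and the corrections can be carried out on a junction tree [Jiroušek and Přeučil, 1995].

[Teh and Welling, 2001] called this problem generalized inference and merged the two procedures into one algorithm, IPF-BP, in which messages bounce off the constrained nodes. Between two bounces only the messages on the connecting path need updating, so they advised keeping these paths short. The shortest tour of a tree is a depth-first sweep, which costs as much as one run of BP. They did not determine how many sweeps are needed.

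The algorithm was later extended to junction trees [Teh and Welling, 2003], and it is now a standard method for multi-marginal optimal transport [Haasler et al., 2021a], [Haasler et al., 2021b], [Beier et al., 2021]. Its convergence is well understood for two marginals [Franklin and Lorenz, 1989], [Altschuler et al., 2017], [Dvurechensky et al., 2018]. For many marginals, the geometric rate of [Carlier, 2022] deteriorates exponentially with their number.

The closest work to ours is [Fan et al., 2022]. There the next bounce is chosen at random, which gives a sublinear rate. Successive bounces are then far apart, and the diameter of the tree enters the running time as a factor. [Fan et al., 2024] avoid the long paths by passing to a different regularized problem. Interior point methods solve linear programs of small treewidth in nearly linear time [Dong et al., 2021], but with polylogarithmic overhead and a higher polynomial dependence on the number of states.

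In this paper we show that one small change makes each digit of generalized inference cost a constant number of runs of BP, when degrees and couplings are bounded. After each sweep, every scaling factor is replaced by the geometric mean of its old and new values. Suppose that every node has at most $\Delta$ children and that every pairwise potential has cross ratios at most $L$. Then each averaged sweep multiplies the error by at most
$$1-\frac{1}{3\Delta^2L^4}.$$
This holds from any starting point and for any convex costs on the node marginals (Theorem 1). It does not follow from a bound on the condition number of the dual problem, which can grow as a power of the size of the tree.

We also describe what the unmodified algorithm can do. If the largest subtree is always visited first, a given error per node is reached in a number of sweeps that is independent of the size of the tree and polynomial in $\Delta$ and $\log L$ (Theorem 2). Size-independent geometric convergence, however, breaks down at the threshold of [Kesten and Stigum, 1966] (Theorem 5). Section 3 treats arbitrary degrees, and loopy graphs of bounded degree and treewidth.

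The proof has two steps. The beliefs that a sweep leaves behind are recorded at different times, so they are inconsistent. We repair them edge by edge, and the Bethe free energy of the result bounds the error by the amount the messages moved. We then show that averaging turns this movement into progress. Averaging successive iterates is a classical device [Mann, 1953], and the decomposition into heavy paths used below is that of [Sleator and Tarjan, 1983].

## 2 IPF-BP with Averaging

Consider a tree with $n\ge2$ nodes, a finite variable $X_i$ at each node, and strictly positive potentials:
$$P(x)\propto\prod_{(ij)}\Psi_{ij}(x_i,x_j)\prod_i\Psi_i(x_i).\tag{1}$$
Let $L>1$ satisfy
$$\Psi_{ij}(x,y)\,\Psi_{ij}(x',y')\le L\,\Psi_{ij}(x,y')\,\Psi_{ij}(x',y)\tag{2}$$
for all edges and states, and put $\beta=\log L$. No bound is placed on the $\Psi_i$.

We write $\|\mu-\nu\|=\frac12\sum|\mu-\nu|$ and $\operatorname{osc}g=\max g-\min g$. We often use $|\sum(\mu-\nu)g|\le\|\mu-\nu\|\operatorname{osc}g$ and Pinsker's inequality $KL(\mu\|\nu)\ge2\|\mu-\nu\|^2$.

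### 2.1 A minimum divergence problem

Give each node a cost $f_i$, which is a lower semicontinuous convex function of its marginal with values in $\mathbb R\cup\{\infty\}$. We assume that $f_i$ is finite at some strictly positive distribution. Let $Q^*$ be the unique minimizer of
$$F(Q)=KL(Q\|P)+\sum_i f_i(Q_i),\tag{3}$$
and let $F^*=F(Q^*)$.

In generalized inference, $f_i=0$ at hidden nodes. At an observed node, $f_i$ is zero at the target $\hat b_i$ and infinite elsewhere. States with $\hat b_i(x_i)=0$ are deleted beforehand, so hard evidence is included. Other choices of $f_i$ give inequality constraints and unbalanced transport.

For real multipliers $\lambda_i(x_i)$, let $Q_\lambda(x)=P(x)e^{\sum_i\lambda_i(x_i)}/Z(\lambda)$. At hidden nodes we keep $\lambda_i=0$. Define
$$c_i(\lambda_i)=\min_\rho\{f_i(\rho)+\langle\rho,\lambda_i\rangle\},\qquad \sigma_i(\rho,\lambda_i)=f_i(\rho)+\langle\rho,\lambda_i\rangle-c_i(\lambda_i)\ge0.$$
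We measure the error by the dual gap
$$D(\lambda)=F^*+\log Z(\lambda)-\sum_ic_i(\lambda_i).\tag{4}$$
Expanding the divergence shows that, for every distribution $R$,
$$KL(R\|Q_\lambda)+\sum_i\sigma_i(R_i,\lambda_i)=F(R)-F^*+D(\lambda).\tag{5}$$
Taking $R=Q^*$ gives $KL(Q^*\|Q_\lambda)\le D(\lambda)$. For generalized inference this is an equality.

A *bounce* at $i$ is the following update, as in [Chizat et al., 2018]. Let $\mu$ be the current marginal of $i$, let $\rho$ minimize $KL(\rho\|\mu)+\sigma_i(\rho,\lambda_i)$, and set $\lambda_i'=\lambda_i+\log(\rho/\mu)$. At an observed node this is the IPF update. At a hidden node it does nothing.

The minimizer $\rho$ is strictly positive, because $t\log t$ has infinite slope at zero and $f_i$ is finite at a positive point. Its optimality condition is $\sigma_i(\rho,\lambda_i')=0$. The bounce preserves $Z$ and makes $\rho$ the marginal of $i$. It moves the joint distribution by exactly $\delta_i=\|\rho-\mu\|$, and
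$$D(\lambda)-D(\lambda')=KL(\rho\|\mu)+\sigma_i(\rho,\lambda_i)\ge2\delta_i^2.\tag{6}$$

### 2.2 Depth-first sweeps

Root the tree and order the children of each node. Let $\Delta$ be the largest number of children, and let $T_j$ be the subtree rooted at $j$. For convenience we give the root a dummy parent with a single state.

To *visit* $i$, take its children $j$ in order. For each one, send the BP message from $i$ to $j$, visit $j$, and send the message $M_j$ from $j$ back to $i$. Then bounce at $i$.

A *plain sweep* is a visit to the root. If the upward messages are correct at the start, every bounce sees the exact current marginal, and the upward messages are correct at the end. A sweep sends $2(n-1)$ messages. With at most $q$ states per node, each costs $O(q^2)$ operations when the product of the incoming messages is stored at each node.

For a node $j$ with parent $i$, put $K_j(x,y)=Q_\lambda(X_j=y\mid X_i=x)$. This kernel has the form $\Psi_{ij}(x,y)\pi_j(y)/M_j(x)$, where $\pi_j$ and $M_j$ depend only on the multipliers in $T_j$. By (2),
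$$K_j(x,y)\le L\,K_j(x',y)\qquad\text{for all }x,x',y\text{ and all }\lambda.\tag{7}$$
Given two sets of multipliers $\lambda,\lambda'$ with kernels $K_j,K_j'$, define
$$\epsilon_j=\min_x\|K_j(x,\cdot)-K'_j(x,\cdot)\|.$$

**Lemma 1** *Suppose that $\lambda$ and $\lambda'$ differ only in $T_j$. Then the marginals of the parent of $j$ differ by at most $L\epsilon_j$, the marginals of $j$ differ by at most $2L\epsilon_j$, and*
$$\operatorname{osc}\log(M_j'/M_j)\le\min\{\beta,\,2L^2\epsilon_j\}.$$

*Proof.* Let $g=\pi_j'/\pi_j$ and $r=M_j'/M_j$, so that $K_j'(x,y)=K_j(x,y)g(y)/r(x)$. Up to normalization, the marginal of $j$ is multiplied by $g$ and that of its parent by $r$. For any $x_0$,
$$\frac{r(x)}{r(x_0)}=\sum_yK_j'(x_0,y)\frac{K_j(x,y)}{K_j(x_0,y)}\in[1/L,L].$$
This gives the bound $\beta$.

Now let $x_0$ attain the minimum in $\epsilon_j$, and scale $g$ and $r$ so that $r(x_0)=1$. The sum above equals one when $K_j'$ is replaced by $K_j$. Hence $|r-1|\le L\epsilon_j$, and so $|\log r|\le L^2\epsilon_j$.

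Multiplying a distribution $\mu$ by $h$ and renormalizing moves it by at most $\sum\mu|h-1|$. With $h=r$ this is at most $L\epsilon_j$. The marginal of $j$ is at most $LK_j(x_0,\cdot)$, and $\sum_yK_j(x_0,y)|g(y)-1|=2\epsilon_j$. With $h=g$ we therefore get $2L\epsilon_j$. □

### 2.3 The Bethe free energy as a certificate

We first bound the cost of repairing one edge. Put $\phi(\eta)=\min\{\beta\eta,\,L^2\eta^2\}$.

**Lemma 2** *Let $K$ satisfy (7), and let $\rho,\tilde\rho$ be positive distributions with $\|\rho-\tilde\rho\|=\eta$. There is a kernel $R$ with $\rho R=\tilde\rho K$ and*
$$\sum_x\rho(x)\,KL\big(R(x,\cdot)\,\|\,K(x,\cdot)\big)\le\phi(\eta).$$

*Proof.* Couple $X\sim\rho$ and $\tilde X\sim\tilde\rho$ so that they differ with probability $\eta$, and let $R(x,\cdot)=\mathbb E[K(\tilde X,\cdot)\mid X=x]$. Any two rows of $K$ have divergence at most $\beta$. By convexity, the cost of $R$ is at most $\beta\eta$. If $L\eta\ge1$, then $\beta\eta\le L^2\eta^2$ and we are done.

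If $L\eta<1$, we may also use $R(x,y)=K(x,y)+(\tilde\rho K-\rho K)(y)$. By (7), the added term is at most $L\eta K(x,y)$ in absolute value. So $R$ is a kernel, and bounding $KL$ by the $\chi^2$-divergence gives a cost of at most $L^2\eta^2$. We take the better of the two kernels. □

Now consider a plain sweep from $\lambda$ to $\lambda'$, with gain $G=D(\lambda)-D(\lambda')$. Let $\rho_i$ be the marginal of $i$ just after its bounce. For a child $j$ of $i$, we use the following notation.

- $\rho_i^j$ is the marginal of $i$ just after the bounce at $j$.
- $\eta_j=\|\rho_i^j-\rho_i\|$.
- $\xi_j$ is the distance between the marginals of $i$ before and after the visit to $j$.

The triangle inequality and (6) give
$$\eta_j\le\delta_i+\sum_{k\text{ a later sibling of }j}\xi_k,\qquad\sum_i\delta_i^2\le G/2.\tag{8}$$

**Lemma 3** *After a plain sweep there is a distribution $R$, Markov on the tree and with marginals $\rho_i$, such that*
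$$F(R)-F^*+D(\lambda')\le\sum_{j\ne\mathrm{root}}\phi(\eta_j).\tag{9}$$
*In particular $D(\lambda')\le\beta n$, whatever $\lambda$ was.*

*Proof.* After the bounce at $j$, all multipliers in $T_j$ have their final values. Hence $\rho_j=\rho_i^jK_j'$. Lemma 2 gives a kernel $R_j$ with $\rho_iR_j=\rho_j$, whose cost relative to $K'_j$ is at most $\phi(\eta_j)$.

The root bounces last, so its belief is its marginal under $Q_{\lambda'}$. Let $R$ start from this belief and follow the kernels $R_j$. Its marginals are the $\rho_i$, and the chain rule gives $KL(R\|Q_{\lambda'})\le\sum_j\phi(\eta_j)$. Each $\sigma_i(\rho_i,\lambda_i')$ vanishes, so (9) follows from (5). □

### 2.4 Averaging

A plain sweep can move the messages a long way while gaining very little. An *averaged sweep* corrects this. It performs a plain sweep from $\lambda$ to $\lambda'$, replaces the multipliers by
$$\bar\lambda=(\lambda+\lambda')/2,$$
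and recomputes the upward messages. It sends $3(n-1)$ messages in all.

**Lemma 4** *For any $\lambda,\lambda'$, let $B=-\log\sum_x\sqrt{Q_\lambda(x)Q_{\lambda'}(x)}$. Then*
$$D(\bar\lambda)\le\frac{D(\lambda)+D(\lambda')}2-B,\qquad\sum_j\epsilon_j^2\le2B.\tag{10}$$

*Proof.* We have $\log Z(\bar\lambda)=\frac12\log Z(\lambda)+\frac12\log Z(\lambda')-B$, and each $c_i$ is concave. This gives the first inequality.

Since $Q_{\bar\lambda}=e^B\sqrt{Q_\lambda Q_{\lambda'}}$,
$$2B=KL(Q_{\bar\lambda}\|Q_\lambda)+KL(Q_{\bar\lambda}\|Q_{\lambda'}).$$
Expand both terms by the chain rule along the tree. At node $j$, for each state of the parent, Pinsker's inequality bounds the two conditional divergences together from below by
$$2\|\bar K_j-K_j\|^2+2\|\bar K_j-K_j'\|^2\ge\|K_j-K_j'\|^2\ge\epsilon_j^2.$$
Summing over $j$ gives the second inequality. □

**Theorem 1** *Assume (2). For any costs $f_i$ as in section 2.1, any depth-first order and any $\lambda$, an averaged sweep satisfies*
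$$D(\bar\lambda)\le\Big(1-\frac1{3\Delta^2L^4}\Big)D(\lambda).\tag{11}$$
*Consequently, for $0<\varepsilon\le\beta n$, one plain sweep followed by $\lceil3\Delta^2L^4\log(\beta n/\varepsilon)\rceil$ averaged sweeps gives $KL(Q^*\|Q_\lambda)\le\varepsilon$.*

*Proof.* The bound on $\eta_j$ in (8) has at most $\Delta$ terms, and each term is used by at most $\Delta$ children. By Cauchy–Schwarz and Lemma 3,
$$D(\lambda')\le\Delta^2L^2\Big(\sum_i\delta_i^2+\sum_j\xi_j^2\Big).\tag{12}$$

During the visit to $j$ only the multipliers in $T_j$ change, and they go from their values in $\lambda$ to their values in $\lambda'$. Lemma 1 gives $\xi_j\le L\epsilon_j$, so $\sum_j\xi_j^2\le2L^2B$ by Lemma 4. Therefore
$$D(\lambda)=G+D(\lambda')\le G+\Delta^2L^2\big(G/2+2L^2B\big)\le3\Delta^2L^4\,(G/2+B).$$
By Lemma 4 again, $D(\bar\lambda)\le D(\lambda)-(G/2+B)$. This proves (11). The last statement follows because $D\le\beta n$ after the first sweep. □

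### 2.5 Scheduling without averaging

The factor $L^4$ is exponential in the coupling strength $\beta$. For moderate accuracy, a suitable order gives a polynomial dependence and needs no averaging.

Call an order *largest first* if the first child of every node has a largest subtree. Call the other children *light*. The subtree of a light node has at most half the size of its parent's.

**Theorem 2** *Assume (2), and let $0<\kappa\le\beta$. Put*
$$J=\lceil\log_2(4\Delta\beta/\kappa)\rceil,\qquad A=2\Delta^2\beta^2(J+1)^2,\qquad t_0=\lceil(A+\beta)/\kappa\rceil.$$
*From any start, $t_0$ plain sweeps in a largest first order give $D\le\kappa n$. In one of the next $t_0$ sweeps, the distribution of Lemma 3 satisfies $F(R)\le F^*+\kappa n$.*

*Proof.* Consider one sweep, and let $S=\sum_i\delta_i\le\sqrt{nG/2}$. A bounce at $i$ moves the joint distribution by $\delta_i$, so $\xi_k\le\min\{1,\sum_{i\in T_k}\delta_i\}$.

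The light nodes with $2^m\le|T_k|<2^{m+1}$ have disjoint subtrees. Their $\xi_k$ therefore sum to at most $\min\{S,2^{-m}n\}$. Using the first bound for $m<J$ and the second for $m\ge J$, we get
$$\sum_{k\text{ light}}\xi_k\le JS+2^{1-J}n.\tag{13}$$
Every later sibling in (8) is light, so $\sum_j\eta_j\le\Delta((J+1)S+2^{1-J}n)$. Lemma 3 now gives
$$\frac{F(R)-F^*+D(\lambda')}n\le\frac12\sqrt{\frac{AG}n}+\frac\kappa2.\tag{14}$$

Let $e_t=D/n$ after $t\ge1$ sweeps, so that $e_t\le\beta$. If $e_t>\kappa$, then (14) gives $e_{t-1}\ge e_t+e_t^2/A$, and hence
$$\frac1{e_t}-\frac1{e_{t-1}}\ge\frac1{A+\beta}.$$
It follows that $e_{t_0}\le\kappa$. One of the next $t_0$ sweeps has $G/n\le\kappa/t_0\le\kappa^2/A$, and (14) gives the last claim. □

As an application, consider optimal transport on a tree with prescribed marginals, at most $q$ states per node, and edge costs in $[0,1]$. For $0<\varepsilon\le1$, take $\Psi_i=1$ and $\Psi_{ij}=\exp(-\text{cost}/\gamma)$ with $\gamma=\varepsilon/(1+\log q)$. Apply the theorem with $\beta=2/\gamma$ and $\kappa=1$.

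Entropies lie in $[0,n\log q]$, so $R$ is an exactly feasible plan whose cost is within $\varepsilon n$ of the optimum. It is found deterministically in $O(\Delta^2nq^2\varepsilon^{-2})$ arithmetic operations, up to factors logarithmic in $\Delta$, $q$ and $1/\varepsilon$. The diameter does not appear.

## 3 Extensions to High Degrees and Loopy Graphs

In this section the costs are those of generalized inference.

### 3.1 Arbitrary degrees

We assume that the observed nodes are leaves of the rooted tree. The segmentation of [Teh and Welling, 2001] reduces any tree to this case, apart from single edges with both ends observed. Those are covered by Theorems 1 and 2.

Fix a largest first order. Let $u$ be the root or a light node. Its *heavy path* follows first children from $u$ down to a leaf. A *call* at $u$ proceeds as follows.

1. Send messages down the heavy path, and bounce at its leaf.
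2. Climb the path back to $u$, sending the upward messages. At each node, draw repeatedly and uniformly from its light children and the symbol "stop". Make a call at each child drawn, exchanging messages with it. Move up when "stop" is drawn.

A *random sweep* is a call at the root. A given light child is drawn once on average before "stop". So every light node is called once on average, and the expected number of messages is $2(n-1)$.

In an *averaged random sweep*, every call has a third step. Let $\lambda$ be the multipliers at the start of the call and $\lambda'$ those after step 2. We keep whichever of $\lambda'$ and $\bar\lambda$ has the smaller $D$. By (4), the comparison needs only one upward pass through $T_u$, with the normalizing constants retained. Calls are nested at most $\ell=1+\log_2n$ deep, so the expected number of messages is at most $(2+\ell)n$.

**Theorem 3** *Consider generalized inference on any tree satisfying (2) whose observed nodes are leaves.*

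*(a) An averaged random sweep multiplies $D$ by at most $1-1/(25L^4\ell)$ in expectation.*

*(b) Let $0<\kappa\le\beta$ and $J=\lceil\log_2(12\beta/\kappa)\rceil$. One plain sweep followed by $O(J\ell+(\beta^2J^2+\beta)/\kappa)$ random sweeps, without averaging, gives $\mathbb ED\le\kappa n$. The implied constant is absolute.*

*Proof.* For a node $j$ and a distribution $\rho$ of its parent, define
$$\Phi_j(\rho,\lambda)=\min_R\sum_x\rho(x)\,KL\big(R(x_{T_j}|x)\,\|\,Q_\lambda(x_{T_j}|x)\big).$$
The minimum is over conditional distributions which, mixed over $\rho$, give the observed nodes of $T_j$ their targets. We write $\Phi_j$ for the value at the current multipliers and the current marginal of the parent. At the root, $\Phi_j=D$ by (5).

Consider steps 1 and 2 of a call at $u$. Suppose that they take $\lambda$ to $\lambda'$, gain $G$, and move the marginal of the parent of $u$ from $\rho$ to $\rho'$. Put $\xi=\|\rho-\rho'\|$.

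Any joint distribution $R$ that meets the targets in $T_u$ has $KL(R\|Q_\lambda)-KL(R\|Q_{\lambda'})=G$. Take $R$ to agree with $Q_\lambda$ outside $T_u$, with $x_{T_u}$ depending on the rest only through the parent. Given the parent, $Q_\lambda$ and $Q_{\lambda'}$ agree outside $T_u$. The chain rule therefore gives
$$\Phi_u(\rho,\lambda)=\Phi_u(\rho,\lambda')+G+KL(\rho\|\rho').\tag{15}$$

For an internal node $i$ of the heavy path, let $\rho_i$ be its marginal when "stop" is drawn there. Let $\zeta_i$ be the distance between $\rho_i$ and its marginal when the draws at $i$ began. At the leaf, let $\rho_i$ be the marginal after the bounce.

We bound $\Phi_u(\rho,\lambda')$ as in Lemma 3. Starting from $\rho$, Lemma 2 supplies kernels along the path which produce the marginals $\rho_i$. Their total cost is at most $\phi(\xi)+\sum_i\phi(\zeta_i)$. Below each light child $k$ of $i$, we use the minimizer in $\Phi_k(\rho_i,\lambda')$. Its cost is the value of $\Phi_k$ when "stop" was drawn at $i$.

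At each draw, "stop" and $k$ are equally likely given the past. Summing over draws, the expected value of $\Phi_k$ at the stop equals the expected sum of its values at the starts of the calls to $k$. With (15), this gives
$$\Phi_u\le\mathbb E\Big[\sum_{\text{direct subcalls}}\Phi_k+G+KL(\rho\|\rho')+\phi(\xi)+\sum_i\phi(\zeta_i)\Big],\tag{16}$$
where each $\Phi$ is evaluated at the start of its call. By Lemma 1 we also have
$$KL(\rho\|\rho')\le\sum(\rho-\rho')\log(\rho/\rho')\le\xi\min\{\beta,2L^2\epsilon_u\}.\tag{17}$$

(a) Lemma 1 gives $\xi\le L\epsilon_u$. Let $j$ be the first child of a path node $i$. Relative to the start of the call, the marginal of $i$ has moved by at most $L\epsilon_j$ when its draws begin, and by at most $2L\epsilon_i$ when they end. So $\zeta_i\le2L\epsilon_i+L\epsilon_j$.

The last three terms in (16) thus total at most $12L^4\sum_j\epsilon_j^2\le24L^4B$. By Lemma 4, the gain $\hat G$ of the complete call is at least $\max\{G,B\}$. Moreover $G$ is at least the sum of the gains of the direct subcalls. Induction on the depth $m$ of nesting, counting the call at $u$, now gives $\Phi_u\le25L^4m\,\mathbb E\hat G$. At the root this is (a).

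(b) Each $\zeta_i$ is at most the sum of $\xi$ over the calls made from $i$, and $\xi=0$ at the root. Each bounce lies in at most $\ell$ calls. Iterating (16) and using (17), we find
$$D\le\ell\,\mathbb EG+3\beta\,\mathbb E\sum_{\text{calls at light nodes}}\xi,$$
where $G$ is now the gain of the whole sweep.

Let $S$ be the sum of $\delta$ over all bounces. Each light node is called once on average, so (13) holds in expectation. Cauchy–Schwarz gives $\mathbb ES\le\sqrt{n\,\mathbb EG/2}$. With $e_t=\mathbb ED/n$ after $t$ random sweeps and $y=e_{t-1}-e_t$, we obtain
$$e_t\le\ell y+3\beta J\sqrt{y/2}+\kappa/2.$$

While $e_t>\kappa$, either $y\ge e_t/(4\ell)$ or $y\ge e_t^2/(72\beta^2J^2)$. Since $e_0\le\beta$, the first case occurs $O(J\ell)$ times. The second occurs at most $(72\beta^2J^2+\beta)/\kappa$ times, as in Theorem 2. □

### 3.2 Loopy graphs

On a loopy graph, the IPF-BO algorithm of [Teh and Welling, 2001] solves generalized inference problems on tree-shaped segments, and Theorem 1 bounds the cost of each. When the treewidth is bounded, we can also dispense with the Bethe approximation.

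We use the following fact [Ding and Oporowski, 1995], [Wood, 2009]. The nodes of a connected graph with treewidth $k\ge1$ and maximum degree $\Delta$ can be partitioned into parts of size $O(k\Delta)$ such that contracting each part leaves a tree.

**Theorem 4** *Let (1) and (2) hold on a connected graph with $n$ nodes, maximum degree $\Delta$, treewidth $k$ and at most $q$ states per node. There are an order of the observed nodes and a constant $C=C(\Delta,k,q,L)$ with the following property. One cycle of ordinary IPF in this order, followed by averaging, multiplies $KL(Q^*\|Q_\lambda)$ by at most $1-1/C$. Given the partition above, it takes at most $Cn$ operations.*

*Proof.* By absorbing one row and one column of each $\Psi_{ij}$ into the node potentials, we may assume that its entries lie in $[1/L,L]$. Let $E_i=I+\nu\mathbf 1\mathbf 1^\top$, indexed by the states of $i$, with $\nu=1/(6qL^2)$. The entries of $\Psi'_{ij}=E_i^{-1}\Psi_{ij}E_j^{-1}$ differ from those of $\Psi_{ij}$ by at most $3q\nu L=1/(2L)$.

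For each node $i$, introduce a hidden variable $z_i=(z_{ij})_{j\sim i}$ whose components are states of $i$. Join $x_i$ to $z_i$ with potential $\prod_jE_i(x_i,z_{ij})$. Replace each edge $(ij)$ by the potential $\Psi'_{ij}(z_{ij},z_{ji})$. Summing out $z$ recovers $P$, so the IPF updates and $D$ are unchanged.

Now merge the $z_i$ within each part of the partition. The result is a tree in which the $x_i$ are leaves. Its degrees, cross ratios and numbers of states are bounded in terms of $\Delta,k,q,L$. Apply Theorem 1. □

## 4 Comparing Plain and Averaged Sweeps

We now determine when averaging is needed. Let $\tau=(\sqrt L-1)/(\sqrt L+1)$. The theorem of [Birkhoff, 1957] states that a matrix satisfying (2) obeys
$$\operatorname{osc}\log(\Psi g'/\Psi g)\le\tau\operatorname{osc}\log(g'/g)$$
for all positive vectors $g,g'$. For $\pm1$ variables with $\Psi(x,y)=1+\theta xy$, we have $\tau=\theta$.

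Let $T(N,d,h)$ be the tree whose root has $N$ children, each of which is the root of a complete $d$-ary tree of height $h$.

**Theorem 5** *(a) Assume (2). Suppose that every node other than the root has at most $d$ children, and that $d\tau^2<1$. Then every plain sweep multiplies $D$ by at most $1-1/C$, where $C$ depends only on $\Delta$, $d$ and $L$.*

*(b) Let $d\ge2$ and $0<\theta<1$ satisfy $d\theta^2>1$, and let $0<\alpha<\log(d\theta^2)/\log d$. There is an $N$ such that the following holds for all large $h$. Give $T(N,d,h)$ the potentials $1+\theta xy$ and uniform targets at the leaves. For every fixed depth-first order, there are leaf potentials for which plain sweeps from $\lambda=0$ still have $KL(Q^*\|Q_\lambda)\ge n^{-9}$ after $\lfloor n^\alpha\rfloor$ sweeps.*

The exponent $\alpha$ can be taken arbitrarily close to one by increasing $\theta$. On the same instances, Theorem 1 reaches error $n^{-9}$ in $O(\log n)$ sweeps.

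*Proof.* (a) For $j$ other than the root, let $H_j=\operatorname{osc}\log(M_j'/M_j)$. By Birkhoff's theorem, the visits to the children $k$ of $j$ contribute at most $\tau\sum_kH_k$ to $H_j$.

Let $K$ and $\mu$ be the kernel and the marginal of $j$ just before its bounce. The bounce multiplies $M_j$ by $r(x)=\sum_y\rho_j(y)K(x,y)/\mu(y)$. Since $K/\mu\in[1/L,L]$, we have $r\ge1/L$ and $|r-1|\le L\delta_j$. Hence
$$H_j\le\tau\sum_{k\text{ child of }j}H_k+2L^2\delta_j.$$
Taking Euclidean norms gives $(1-\tau\sqrt d)|H|_2\le2L^2|\delta|_2$. Also $\xi_j\le H_j$. By (12) and (8), $D(\lambda')$ is at most a constant times $G$, which proves (a).

(b) We first find an eigenvalue of the linearized sweep close to the unit circle. We then return to the nonlinear iteration.

*Linearization.* The solution $Q^*$ is the model with no fields. Let $a_i$ be the total field at leaf $i$, from its potential and its multiplier together. Then $D=\log\mathbb E_{Q^*}e^{a\cdot x}$, and a bounce subtracts $\operatorname{artanh}\mathbb E_ax_i$ from $a_i$.

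The leaves have covariance $\Sigma_{ij}=\theta^{\operatorname{dist}(i,j)}$ under $Q^*$. The linearized bounce subtracts $(\Sigma a)_i$ from $a_i$. Number the leaves in the order visited. Then $z$ is an eigenvalue of the linearized sweep exactly when the matrix
$$W_{ij}=\begin{cases}z\,\Sigma_{ij}&j\le i,\\ \Sigma_{ij}&j>i\end{cases}$$
is singular.

*A scalar recursion.* Let $W_h$ be this matrix for a complete $d$-ary tree of height $h$, and let $v_h=\theta^h\mathbf 1$. The covariance block between two sibling subtrees of height $h$ is $\theta^2v_hv_h^\top$. Suppose that $W_hy_h=v_h$, and put
$$u=u_h=\theta^2v_h^\top y_h,\qquad\omega=\frac{1-zu}{1-u},\qquad\Omega_m=\sum_{l<m}\omega^l.$$

Join $m$ such subtrees at a common parent, and apply the resulting matrix to $Y=(y_h,\omega y_h,\dots,\omega^{m-1}y_h)$. For $0\le k<m$, block $k$ of the product is $v_h$ times
$$\omega^k+uz\sum_{l<k}\omega^l+u\sum_{k<l<m}\omega^l.$$
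The definition of $\omega$ makes this independent of $k$. Its value is $1-u+u\Omega_m$, which for $z\ne1$ equals $(1-u)(z-\omega^m)/(z-1)$.

Taking $m=d$ gives $y_{h+1}=\theta Y/(1-u+u\Omega_d)$, and therefore
$$u_0=\frac{\theta^2}z,\qquad u_{h+1}=p_z(u_h),\qquad p_z(u)=\frac{\theta^2u\,\Omega_d}{1-u+u\Omega_d}.\tag{18}$$
Taking $m=N$ shows that $z\ne1$ is an eigenvalue for $T(N,d,h)$ whenever $\omega^N=z$.

*Convergence of the recursion.* At $z=1$ we have $p_1(u)=d\theta^2u/(1+(d-1)u)$. The orbit of $\theta^2$ stays in $(0,1)$ and tends to $u_*=(d\theta^2-1)/(d-1)\in(0,1)$, where $p_1'(u_*)=1/(d\theta^2)$. Choose $s$ with $1/(d\theta^2)<s<d^{-\alpha}$.

Write $z=e^{\mathrm iw}$. By continuity, there is a small closed disc $U$ about $u_*$ such that, for all sufficiently small complex $w$, the map $p_z$ is an $s$-contraction of $U$. The orbit (18) is then well defined and enters $U$ after a fixed number of steps. So $u_h$ converges to the unique fixed point $u_\infty(w)$ in $U$, with uniform error $O(s^h)$. In particular $u_\infty$ is analytic.

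For real $w\ne0$ we have $p_z(u)=\theta^2(1-\omega^d)/(z-\omega^d)$. The involution $u\mapsto\overline{zu}$ sends $\omega$ to $1/\bar\omega$, and it therefore commutes with $p_z$. For small $w$ it maps $u_\infty$ into $U$, so it fixes $u_\infty$. Hence $|\omega|=1$ at $u_\infty$.

*The eigenvalue.* Let $\psi_h(w)=\mathrm i\log\omega$, evaluated at $u_h$, with the principal logarithm. The limit $\psi_\infty$ is real for real $w$, vanishes at zero, and has $\psi_\infty'(0)=u_*/(1-u_*)>0$. The condition $\omega^N=z$ holds if
$$\psi_h(w)+w/N=2\pi/N.\tag{19}$$

Fix $N$ so large that, for $h=\infty$, equation (19) has a simple positive real root inside our neighbourhood of zero. By Rouché's theorem, for large $h$ it has a root within $O(s^h)$ of this one. The corresponding eigenvalue has $|z|\ge1-O(s^h)$.

Let $t=\lfloor n^\alpha\rfloor$. Since $n=\Theta(d^h)$ and $s<d^{-\alpha}$, we have $|z|^t\ge1-o(1)$.

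*The nonlinear iteration.* Use the norm $|a|_\Sigma^2=a^\top\Sigma a$. Each linearized bounce is an orthogonal projection in this norm. Either the real or the imaginary part of the eigenvector keeps a fraction $1-o(1)$ of its norm after $t$ linearized sweeps. Scale that part to norm $n^{-4}$ and use it as the leaf fields of the prior.

Given the hidden nodes, the leaves are independent with variance $1-\theta^2$. Thus $\Sigma\succeq(1-\theta^2)I$ and $|a|_1^2=O(n|a|_\Sigma^2)$. A true bounce differs from its linearization by $O(|a|_1^2)$ in one coordinate. There are at most $n^2$ bounces, so by induction the two trajectories stay within $O(n^2\cdot n\cdot n^{-8})=O(n^{-5})$ of each other.

Finally, $D=\frac12|a|_\Sigma^2\,e^{O(|a|_1)}$. After $t$ sweeps we therefore have $D\ge(\frac12-o(1))\,n^{-8}$. □

The same calculation shows that the factor $\Delta^2$ in (11) cannot be improved. For the star, $h=0$ and $\psi_0(w)=w\theta^2/(1-\theta^2)+O(w^2)$. Equation (19) then has a root $w=c/N+O(N^{-2})$ with $c$ real. The linearized averaged sweep has the eigenvalue $(1+z)/2$, whose modulus is $1-O(N^{-2})$. The covariance matrix of the star is the one used by [Sun and Ye, 2021] to separate cyclic from random coordinate descent.

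## 5 Discussion

For bounded degrees and couplings, a constant number of averaged sweeps halves the error of generalized inference, and each sweep sends three messages per edge. The linear cost in $n$ is the best possible, since the model has to be read. The advice of [Teh and Welling, 2001] to keep the paths short can now be made precise.

- For a fixed error per node, a shortest tour that visits the largest subtree first is sufficient.
- Below the Kesten–Stigum threshold, every depth-first order converges geometrically at a size-independent rate.
- Above the threshold, a fixed depth-first order can sustain an oscillation that loses almost nothing per sweep. Averaging removes it.

All our upper bounds need strictly positive pairwise potentials, and we have not optimized the power of $L$. For arbitrary degrees, Theorem 3 uses $O(L^4n\log^2n)$ expected messages to halve the expected error. We do not know whether the logarithms are necessary. On general loopy graphs our results control the inner loop of IPF-BO, but not the number of its outer iterations or the accuracy of the Bethe approximation.
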